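# Small $d$-Dimensional Euclidean Preference Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Grottke proved that a single-peaked and single-crossing profile of strict preference orders is one-dimensional Euclidean if it has at most two voters or at most five alternatives. We extend both results to every dimension $d\ge 1$.

- Every single-peaked and single-crossing profile with at most $2d$ voters is $d$-dimensional Euclidean. Some such profile with $2d+3$ voters is not.
- Every single-peaked and single-crossing profile with at most $2d+3$ alternatives is $d$-dimensional Euclidean. Some such profile with $64d$ alternatives is not.

Hence the dimension needed in the worst case for such profiles with $n$ voters is $\lceil n/2\rceil$ or $\lceil n/2\rceil-1$. For the related vector model of dimension $d\ge2$, we show that the threshold is exactly $2d$ voters.

**JEL classification:** D71, D72

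## 1 Introduction

In the $d$-dimensional Euclidean (*$d$-Euclidean*) model, voters and alternatives are points of $\mathbb R^d$, and each voter ranks the alternatives by distance. The model is used in economics, in political science and, under the name of unfolding, in psychology [5].

A $1$-Euclidean profile is single-peaked and single-crossing, but Coombs [5] showed that these two properties are not sufficient. Chen, Pruhs and Woeginger [4] found a counterexample with three voters and six alternatives. Chen and Grottke [3] then proved that no counterexample has fewer voters or fewer alternatives. Larger profiles may therefore need more dimensions, and we ask how many. How large can a single-peaked and single-crossing profile be if a $d$-Euclidean representation is to be guaranteed?

For $d\ge2$, the published guarantees that we know of concern unrestricted profiles. Bogomolnaia and Laslier [1] proved that all profiles with at most $d$ voters or at most $d+1$ alternatives are $d$-Euclidean, and that some profile with $d+1$ voters is not. Bulteau and Chen [2] verified by computer that all profiles with three voters and at most seven alternatives are $2$-Euclidean. In general, deciding whether a profile is $d$-Euclidean is $\exists\mathbb R$-complete for each $d\geq2$, as shown by Peters [9].

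In this paper, we show that the two properties together double the number of voters per dimension: single-peaked and single-crossing profiles with at most $2d$ voters are $d$-Euclidean (Theorem 1). The case $d=1$ is the two-voter theorem of [3], on which our construction builds. For $d\ge2$, neither property can be dropped (Proposition 1). The bound $2d$ is within two voters of optimal (Theorem 2). For $d\ge 2$ it is exactly optimal in the vector model, where each voter ranks the alternatives along a direction (Theorems 2 and 3). We also extend the five-alternative theorem of [3] to $2d+3$ alternatives, which is optimal up to a constant factor (Theorem 4).

**Paper outline.** Section 2 contains the definitions and the results of [3] that we use. Section 3 proves Theorem 1 by an embedding algorithm and ends with an example. Section 4 examines the optimality of the bound on the voters. Section 5 treats profiles with few alternatives, and Section 6 lists open questions.

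## 2 Definitions and notations

A *profile* consists of a set $\mathcal A$ of $m$ alternatives and of voters $v_1,\dots,v_n$ with strict linear orders $\succ_1,\dots,\succ_n$ on $\mathcal A$. Different voters may have the same order. The *peak* of an order is its best alternative.

A function $f\colon\mathcal A\to\mathbb R$ is a *cost function* of $\succ$ if $a\succ b$ implies $f(a)<f(b)$. It is a *weak cost function* if $a\succ b$ implies $f(a)\le f(b)$. Since $\mathcal A$ is finite, every function sufficiently close to a cost function is again a cost function.

### 2.1 Single-peaked preferences

**Definition 1.** An *axis* is a linear order $<$ on $\mathcal A$. An order $\succ$ is *single-peaked* on the axis if there are no $a<b<c$ with $a\succ b$ and $c\succ b$. A profile is *single-peaked* if all its orders are single-peaked on a common axis.

Equivalently, for each $k$ the $k$ best alternatives form an interval of the axis. Along the axis, a cost function of such an order decreases strictly up to the peak and increases strictly after it.

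### 2.2 Single-crossing property

**Definition 2.** A listing of the voters is a *single-crossing order* if, for all distinct $a,b$, the voters who prefer $a$ to $b$ form an initial or a final segment. A profile is *single-crossing* if it has such an order.

Every profile with two voters is single-crossing. The next notion relates an order of voters to an axis.

**Definition 3.** Given an axis, $\succ$ is *left of* $\succ'$ if for all $a<b$ the relation $b\succ a$ implies $b\succ' a$.

### 2.3 Euclidean and vector representations

**Definition 4.** A profile is *$d$-Euclidean* if there is a map $E$ from the alternatives and voters to $\mathbb R^d$ such that $a\mapsto\|E(a)-E(v_i)\|$ is a cost function of $\succ_i$ for every $i$.

A *vector representation of dimension $r$* consists of a map $z\colon\mathcal A\to\mathbb R^r$ and vectors $u_i\in\mathbb R^r$ such that $a\mapsto\langle u_i,z(a)\rangle$ is a cost function of $\succ_i$ for every $i$.

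A vector representation of dimension $r$ exists exactly if the voters have cost functions in the span of $r$ functions. The least such $r$ is also called the monotone rank [8]. The following relation between the two models is standard.

**Observation 1.** *A profile with a vector representation of dimension $d$ is $d$-Euclidean. A $d$-Euclidean profile has a vector representation of dimension $d+1$.*

*Proof.* For the first claim, take $E(a)=z(a)$ and $E(v_i)=-Mu_i$ with $M$ large. For the second, take $z(a)=(E(a),\|E(a)\|^2)$ and $u_i=(-2E(v_i),1)$. In both cases, expand the squared distance. ∎

**Theorem A** (Chen and Grottke [3]).

1. *Every single-peaked profile with at most two voters is $1$-Euclidean.*
2. *Every single-peaked and single-crossing profile with at most five alternatives is $1$-Euclidean.*

The published proof of part 2 is computer-assisted. We use that part only in Section 5.

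## 3 Single-peaked and single-crossing profiles with $2d$ voters are $d$-Euclidean

Our main result is the following.

**Theorem 1.** *For every $d\ge1$, each single-peaked and single-crossing profile with at most $2d$ voters is $d$-Euclidean.*

By repeating a voter, we may assume that $n=2d$. We list the voters in a single-crossing order and show that Algorithm 1 returns the required representation.

### 3.1 Algorithm 1 and some technical results

The algorithm embeds the first and the last voter on a line, which gives each alternative a first coordinate $x(a)$. The other voters are grouped into pairs. The key fact is that the two voters of a pair have cost functions whose difference is exactly $x$. One new coordinate therefore serves both of them. To turn these cost functions into distances, we place the paired voters far away, as is done in [2] with one voter per coordinate.

Let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$.

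> **Algorithm 1.**
>
> *Input:* a single-peaked profile with single-crossing order $v_1,\dots,v_n$, where $n=2d$.
>
> 1. By Theorem A(1), find $x\colon\mathcal A\to\mathbb R$ and $q_1,q_n\in\mathbb R$ such that $|x-q_i|$ is a cost function of $\succ_i$ for $i\in\{1,n\}$. Reflect the line if necessary so that $q_1\le q_n$.
> 2. Name the alternatives $1,\dots,m$ so that $x(1)<\dots<x(m)$.
> 3. For $j=2,\dots,d$, find cost functions $f_j$ of $\succ_{2j-2}$ and $g_j$ of $\succ_{2j-1}$ with $f_j-g_j=x$.
> 4. For a sufficiently small $\varepsilon>0$, return
> $$E(a)=\bigl(x(a),\varepsilon g_2(a),\dots,\varepsilon g_d(a)\bigr),\qquad E(v_1)=q_1e_1,\qquad E(v_n)=q_ne_1,$$
> $$E(v_{2j-2})=-\varepsilon^{-1}e_1-\varepsilon^{-2}e_j,\qquad E(v_{2j-1})=-\varepsilon^{-2}e_j\qquad(2\le j\le d).$$

We first show that the axis of Step 2 suits all voters. The idea of extracting an axis from a single-crossing order also appears in recognition algorithms for $1$-Euclidean profiles [6, 7].

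**Lemma 1.** *On the axis $1<\dots<m$ of Step 2, the order $\succ_i$ is left of $\succ_j$ whenever $i<j$, and every $\succ_i$ is single-peaked.*

*Proof.* For $a<b$ and $i\in\{1,n\}$, we have $b\succ_i a$ exactly if $q_i>(x(a)+x(b))/2$. Hence $\succ_1$ is left of $\succ_n$, and both orders are single-peaked on the axis.

Suppose that $i<j$, $a<b$, $b\succ_i a$ and $a\succ_j b$. The single-crossing property gives $b\succ_1a$ and $a\succ_nb$, a contradiction. This proves the first claim.

Now suppose that $a<b<c$ and that $v_i$ ranks $b$ last among the three. By the first claim, $a\succ_1b$ and $c\succ_nb$. Since $\succ_1$ and $\succ_n$ are single-peaked on the axis, we get $a\succ_1b\succ_1c$ and $c\succ_nb\succ_na$. So each of $a,b,c$ is ranked last among the three by some voter. But the profile is single-peaked on some axis, and no voter ranks last the one that lies between the other two on that axis. ∎

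For the rest of this subsection, let $\succ$ and $\succ'$ be single-peaked on $1<\dots<m$, with $\succ$ left of $\succ'$. Write the sets of their $k$ best alternatives as
$$\{\lambda_k+1,\dots,\lambda_k+k\}\qquad\text{and}\qquad\{\lambda'_k+1,\dots,\lambda'_k+k\}.$$
Then
$$\lambda_m=\lambda'_m=0,\qquad \lambda_k-\lambda_{k+1}\in\{0,1\},\qquad \lambda'_k-\lambda'_{k+1}\in\{0,1\},\qquad \lambda_k\le\lambda'_k. \tag{1}$$
Only the last relation needs an argument. If $\lambda_k>\lambda'_k$, then $a=\lambda'_k+1$ lies only in the second set and $b=\lambda_k+k$ lies only in the first. Thus $a<b$, $b\succ a$ and $a\succ'b$, contrary to Definition 3.

Consider the convex cone
$$K=\{f-g : f\text{ is a weak cost function of }\succ,\ g\text{ is a weak cost function of }\succ'\}\subseteq\mathbb R^m .$$
It contains all constant functions. For $0\le c\le m$, let $s_c$ be the step function with $s_c(a)=1$ if $a>c$ and $s_c(a)=0$ otherwise. The negative of the indicator function of a voter's $k$ best alternatives is a weak cost function of that voter. Therefore, for all $k$,
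$$s_{\lambda_k+k}-s_{\lambda_k}\in K\qquad\text{and}\qquad s_{\lambda'_k}-s_{\lambda'_k+k}\in K. \tag{2}$$

**Lemma 2.** *The cone $K$ contains every nondecreasing function.*

*Proof.* A nondecreasing function is a constant plus a nonnegative combination of step functions. It thus suffices to show that every $s_c$ lies in $K$. We prove the following statement for $k=m,m-1,\dots,1$:
$$S(k):\qquad s_c\in K\text{ whenever }c\le\lambda'_k\text{ or }c\ge\lambda_k+k .$$
Statement $S(m)$ holds because $s_0$ and $s_m$ are constant. Assume $S(k+1)$. By (1), a value $c$ that occurs in $S(k)$ but not in $S(k+1)$ falls under one of two cases.

**Case 1:** $c=\lambda'_k=\lambda'_{k+1}+1$. Then $c+k\ge\lambda_{k+1}+k+1$, so $s_{c+k}\in K$ by $S(k+1)$. By (2), also $s_c-s_{c+k}\in K$. Adding the two gives $s_c\in K$.

**Case 2:** $c=\lambda_k+k$ and $\lambda_k=\lambda_{k+1}$. Then $\lambda_k\le\lambda'_{k+1}$, so $s_{\lambda_k}\in K$ by $S(k+1)$. By (2), also $s_c-s_{\lambda_k}\in K$. Again $s_c\in K$.

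Since $\lambda_1\le\lambda'_1$, statement $S(1)$ covers every $c$. ∎

**Lemma 3.** *Every interior point $t$ of $K$ can be written as $t=f-g$ with cost functions $f$ of $\succ$ and $g$ of $\succ'$. In particular, this holds for every strictly increasing function $t$.*

*Proof.* Fix cost functions $\rho$ of $\succ$ and $\rho'$ of $\succ'$. For small $\eta>0$ we have $t-\eta(\rho-\rho')=f_0-g_0$ with weak cost functions $f_0$ and $g_0$. Take $f=f_0+\eta\rho$ and $g=g_0+\eta\rho'$. The strictly increasing functions form an open set, which lies in $K$ by Lemma 2. ∎

### 3.2 Correctness of Theorem 1

*Proof of Theorem 1.* The function $x$ is strictly increasing, so Step 3 is possible by Lemmas 1 and 3. For $i\in\{1,n\}$,
$$\|E(a)-E(v_i)\|^2=(x(a)-q_i)^2+\varepsilon^2\sum_{j=2}^d g_j(a)^2. \tag{3}$$
For the other voters,
$$\frac\varepsilon2\Bigl(\|E(a)-E(v_i)\|^2-\|E(v_i)\|^2\Bigr)=\frac\varepsilon2\|E(a)\|^2+\begin{cases}f_j(a)&\text{if }i=2j-2,\\ g_j(a)&\text{if }i=2j-1,\end{cases} \tag{4}$$
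where we used $x+g_j=f_j$.

As $\varepsilon\to0$, the points $E(a)$ stay bounded. Hence the right-hand sides of (3) and (4) converge to cost functions of $\succ_i$, and for small $\varepsilon$ they are cost functions themselves. The left-hand sides increase strictly with the distance from $E(a)$ to $E(v_i)$. So this distance is a cost function of $\succ_i$ for every $i$. ∎

**Example 1.** Consider the single-peaked and single-crossing profile
$$\begin{aligned}
v_1&\colon 3\succ2\succ1\succ4\succ5\succ6, &\qquad v_2&\colon 3\succ4\succ2\succ5\succ6\succ1,\\
v_3&\colon 4\succ3\succ5\succ2\succ6\succ1, & v_4&\colon 5\succ4\succ3\succ6\succ2\succ1.
\end{aligned}$$
It is not $1$-Euclidean, because $v_1,v_2,v_4$ form the counterexample of [4, Example 2.3]. In Steps 1–3 we may choose $q_1=3$, $q_4=8$ and the following values.

| $a$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $x(a)$ | 0 | 1 | 3 | 7 | 8 | 14 |
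| $g_2(a)$ | 23 | 7 | 1 | 0 | 2 | 8 |
| $f_2(a)$ | 23 | 8 | 4 | 7 | 10 | 22 |

For $\varepsilon=1/100$, the error terms in (3) and (4) lie in $[0,1)$, while the main terms are integers. We obtain a representation in the plane with the alternatives at $(x(a),g_2(a)/100)$ and the four voters at $(3,0)$, $(-10^2,-10^4)$, $(0,-10^4)$ and $(8,0)$.

## 4 The bound of $2d$ voters is nearly optimal

This section proves two results.

**Theorem 2.** *For every $r\ge1$, some single-peaked and single-crossing profile with $2r+1$ voters has no vector representation of dimension $r$. Consequently, for every $d\ge1$, some single-peaked and single-crossing profile with $2d+3$ voters is not $d$-Euclidean.*

**Theorem 3.** *For every $d\ge2$, each single-peaked and single-crossing profile with at most $2d$ voters has a vector representation of dimension $d$.*

By Observation 1, Theorem 3 strengthens Theorem 1 when $d\geq 2$. Combining the three theorems gives the following.

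**Corollary 1.** *Let $n\ge3$. The least dimension that suffices for all single-peaked and single-crossing profiles with $n$ voters is exactly $\lceil n/2\rceil$ for vector representations. It is $\lceil n/2\rceil$ or $\lceil n/2\rceil-1$ for Euclidean representations.*

### 4.1 Correctness of Theorem 2

We start from rankings with many ties and combine all ways of breaking them in one profile.

Let $B$ be a finite set, and give each voter $v_i$ a *score function* $h_i\colon B\to\mathbb Z$. List the elements of each level set of $h_i$ in some order. Call $(i,a,b)$ a *tie* if $b$ directly follows $a$ in one of these lists. The number of ties is
$$N=\sum_i\bigl(|B|-|h_i(B)|\bigr).$$

For each $\sigma\in\{-1,1\}^N$, choose a profile $\mathcal P_\sigma$ on $B$ in which $v_i$ prefers lower scores and, for each tie $(i,a,b)$, prefers $a$ to $b$ exactly if $\sigma_{(i,a,b)}=1$. This is possible because every orientation of a path is acyclic. The *stacked profile* has one copy $B_\sigma$ of $B$ for each $\sigma$. All voters rank the copies, as blocks, in the same order, and they rank the alternatives inside $B_\sigma$ as in $\mathcal P_\sigma$. For $|B|=2$, profiles of this shape appear in [9].

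**Observation 2.** *Suppose that, for all distinct $a,b\in B$, the difference $h_i(a)-h_i(b)$ is an affine function of $i$ that is not identically zero. Then every $\mathcal P_\sigma$ and the stacked profile are single-crossing.*

*Proof.* Such a function is a nonzero constant or strictly monotone. So the comparison of $a$ and $b$ changes at most once as $i$ grows, however a possible zero is resolved. On alternatives from different copies, all voters agree. ∎

**Lemma 4.** *If the stacked profile has a vector representation of dimension $r$, then $N\le r(|B|-1)$.*

*Proof.* Fix the vectors $u_i$ of the representation. Define a linear map $\Phi\colon(\mathbb R^r)^B\to\mathbb R^N$ by
$$\Phi(z)_{(i,a,b)}=\langle u_i,z(b)-z(a)\rangle .$$
The positions of the copy $B_\sigma$ are mapped to a vector with sign pattern $\sigma$. So the image of $\Phi$ meets every open orthant.

Hence no $\omega\ne0$ is orthogonal to the image: an image vector whose signs agree with the nonzero entries of $\omega$ has positive inner product with $\omega$. Thus $\Phi$ is surjective. Its kernel contains the $r$-dimensional space of constant maps, so $N\le r|B|-r$. ∎

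*Proof of Theorem 2.* For $k>r$, take
$$B=\{a_1,\dots,a_k,b_1,\dots,b_k\},\qquad h_i(a_j)=j+i,\qquad h_i(b_j)=j\qquad(-r\le i\le r). \tag{5}$$
There are $2r+1$ voters, and Observation 2 applies.

In each $\mathcal P_\sigma$ and in the stacked profile, all voters agree on the order of the $a$-alternatives, and they agree on the order of the $b$-alternatives. Form an axis by listing the $a$-alternatives from worst to best, followed by the $b$-alternatives from best to worst. Every initial segment of a voter's ranking is an interval of this axis. So these profiles are also single-peaked.

Voter $v_i$ has $k-|i|$ ties, which gives
$$N=(2r+1)k-r(r+1). \tag{6}$$
For $k=r^2+1$ we obtain $N-r(2k-1)=k-r^2=1$. By Lemma 4, the stacked profile has no vector representation of dimension $r$. The second claim follows from Observation 1 with $r=d+1$. ∎

The same lemma shows that Theorem 1 needs both of its hypotheses when $d\ge2$, since then $d+2\le 2d$.

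**Proposition 1.** *For every $d\ge1$, there are a single-peaked profile and a single-crossing profile, each with $d+2$ voters, that are not $d$-Euclidean.*

*Proof.* Let $n=d+2$. By Observation 1 and Lemma 4, it suffices to achieve $N>(n-1)(|B|-1)$.

For the first profile, take $B=\{a,b\}$ and constant scores. Then $N=n$, and the stacked profile is single-peaked as in the previous proof.

For the second, take $k=n(n+1)$, $B=\{1,\dots,k\}^2$ and $h_i(y,y')=y+iy'$ for $1\le i\le n$. Observation 2 applies. Each $h_i$ takes at most $(n+1)k$ values, so $N\ge nk^2-n(n+1)k=(n-1)|B|$. ∎

### 4.2 Correctness of Theorem 3

Lemma 3 adds two voters per dimension as soon as the functions chosen so far span a strictly increasing function. It therefore suffices to represent four voters by two functions whose difference is strictly increasing. We need one more consequence of (2).

**Lemma 5.** *Let $\succ$ and $\succ'$ be single-peaked on $1<\dots<m$, with $\succ$ left of $\succ'$, and let $p\le p'$ be their peaks. There are cost functions $F$ of $\succ$ and $G$ of $\succ'$ and a number $\gamma>0$ such that $F-G$ is nondecreasing, $|F-G|\le\gamma$, and*
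$$F(a)-G(a)=-\gamma\ \text{ for }a<p,\qquad F(a)-G(a)=\gamma\ \text{ for }a>p'.$$

*Proof.* We use the notation of Section 3.1, so $p=\lambda_1+1$ and $p'=\lambda'_1+1$. Let $t=s_{p-1}+s_p+\dots+s_{p'}$. We prove the following statement for $k=1,\dots,m$:
$$R(k):\qquad t-s_c\in K\text{ whenever }\lambda_k\le c\le\lambda'_k+k .$$
Statement $R(1)$ follows from Lemma 2, since there $t-s_c$ is a sum of step functions. Assume $R(k)$. By (1), a new value $c$ in $R(k+1)$ falls under one of two cases.

**Case 1:** $c=\lambda_{k+1}=\lambda_k-1$. Put $c'=c+k+1=\lambda_k+k$.

**Case 2:** $c=\lambda'_{k+1}+k+1$ and $\lambda'_{k+1}=\lambda'_k$. Put $c'=\lambda'_k$.

In both cases $t-s_{c'}\in K$ by $R(k)$, and $s_{c'}-s_c\in K$ by (2) applied to $k+1$. Adding the two gives $t-s_c\in K$.

By $R(m)$ and Lemma 2, we have $t\pm s_c\in K$ for all $c$. Since $s_0,\dots,s_{m-1}$ is a basis of $\mathbb R^m$ and $K$ is convex, $t$ is an interior point of $K$. Lemma 3 gives cost functions with $f-g=t$.

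The function $t$ is nondecreasing with values in $[0,p'-p+2]$. It equals $0$ for $a<p$ and $p'-p+2$ for $a>p'$. Take $\gamma=(p'-p+2)/2$, $F=f-\gamma$ and $G=g$. ∎

*Proof of Theorem 3.* We may assume that $n=2d$, that the voters are listed in a single-crossing order, and that the axis is the one of Lemma 1. Apply Lemma 5 to $\succ_2$ and $\succ_3$ to obtain $p,p',F,G$ and $\gamma$.

**Step 1: cost functions for $v_1$ and $v_4$.** We construct a cost function $X$ of $\succ_1$ with $X\le F$ and with $X(a)=F(a)$ for $a\ge p$. Since $\succ_1$ is left of $\succ_2$, both voters rank $p,p+1,\dots,m$ in this order. So the prescribed values agree with $\succ_1$.

For $a<p$, let
$$\beta(a)=\max\{F(b): b\ge p,\ b\succ_1a\},$$
with $\beta(a)=\min F-1$ if the set is empty. Every $b$ in this set satisfies $b\succ_2a$, so $\beta(a)<F(a)$. On the alternatives below $p$, the function $\beta$ is a weak cost function of $\succ_1$. Moreover, for $a<p\le b$ we have $F(b)\le\beta(a)$ if $b\succ_1a$, and $\beta(a)<F(b)$ if $a\succ_1b$.

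Hence we may set $X(a)=\beta(a)+\eta\rho(a)$ for $a<p$, where $\rho$ is a positive cost function of $\succ_1$ and $\eta>0$ is small. Symmetrically, $\succ_4$ has a cost function $Y$ with $Y\le G$ and with $Y(a)=G(a)$ for $a\le p'$.

**Step 2: four voters in dimension two.** We claim that
$$F=\max(X,\,Y-\gamma)\qquad\text{and}\qquad G=\max(X-\gamma,\,Y).$$
Indeed, $X\le F$ and $Y-\gamma\le G-\gamma\le F$. For $a\geq p$ we have $X(a)=F(a)$, and for $a<p$ we have $Y(a)-\gamma=F(a)$. The second identity is symmetric.

For $T>1$, the functions $\varphi=T^X$ and $\psi=T^Y$ are cost functions of $\succ_1$ and $\succ_4$. The two identities give
$$T^F\le\varphi+T^{-\gamma}\psi\le2T^F\qquad\text{and}\qquad T^G\le T^{-\gamma}\varphi+\psi\le 2T^G .$$
For large $T$, the middle terms are therefore cost functions of $\succ_2$ and $\succ_3$.

**Step 3: $\varphi-\psi$ is strictly increasing for large $T$.** Since $F-G$ is nondecreasing, the axis splits into three consecutive, possibly empty, parts.

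- Where $F<G$, we have $a\le p'$, so $X\le F<G=Y$. Thus $\varphi-\psi=-(1-o(1))T^G$ as $T\to\infty$. This is negative and strictly increasing, because $G$ decreases strictly up to $p'$.
- Where $F=G$, we have $p\le a\le p'$, so $\varphi-\psi=0$. This part has at most one element, because $F$ increases strictly and $G$ decreases strictly from $p$ to $p'$.
- Where $F>G$, we get $\varphi-\psi=(1-o(1))T^F$ symmetrically. This is positive and strictly increasing.

**Step 4: the other voters.** For $3\le j\le d$, Lemma 3 gives cost functions $f_j$ of $\succ_{2j-1}$ and $g_j$ of $\succ_{2j}$ with $f_j-g_j=\varphi-\psi$. All $2d$ voters now have cost functions in the span of the $d$ functions $\varphi,\psi,g_3,\dots,g_d$. ∎

## 5 Single-peaked and single-crossing profiles with up to $2d+3$ alternatives

We now allow any number of voters and bound the number of alternatives.

**Theorem 4.** *For every $d\ge1$, each single-peaked and single-crossing profile with at most $2d+3$ alternatives is $d$-Euclidean. Some single-peaked and single-crossing profile with $64d$ alternatives is not $d$-Euclidean.*

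*Proof.* We prove the first claim by induction on $d$. Theorem A(2) covers $m\le5$, and in particular $d=1$. Let $d\ge2$ and $m\geq 6$, and let the profile be single-peaked on $1<\dots<m$. Deleting the alternatives $1$ and $m$ preserves both properties. By induction, the remaining profile has a representation $E'$ in $\mathbb R^{d-1}$.

For $M>0$ and numbers $y_i$ to be chosen, set
$$E(1)=(\mathbf 0,-M),\qquad E(m)=(\mathbf 0,M),\qquad E(a)=(E'(a),0)\ \ (1<a<m),\qquad E(v_i)=(E'(v_i),y_i).$$
Put $C_i(a)=\|E(a)-E(v_i)\|^2-y_i^2$. For $1<a<m$ we have $C_i(a)=\|E'(a)-E'(v_i)\|^2$. These values are ordered correctly and depend on neither $M$ nor $y_i$. Furthermore,
$$C_i(1)=\|E'(v_i)\|^2+M^2+2My_i,\qquad C_i(m)=\|E'(v_i)\|^2+M^2-2My_i .$$

By single-peakedness, $v_i$ ranks $1$ or $m$ last. Suppose it is $m$; the other case is symmetric. Choose a value $\theta_i$ for $C_i(1)$, independent of $M$, that puts alternative $1$ in its correct position among $2,\dots,m-1$. Then choose $y_i$ so that $C_i(1)=\theta_i$. We get
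$$C_i(m)=2\|E'(v_i)\|^2+2M^2-\theta_i,$$
which exceeds all other values of $C_i$ when $M$ is large. One $M$ works for all voters, so the profile is $d$-Euclidean.

For the second claim, we use a standard count of sign patterns. By Warren's theorem [10], $N$ real polynomials of degree at most $D$ in $\nu\le N$ variables attain at most $(4eDN/\nu)^\nu$ sign patterns in $\{-1,1\}^N$.

Take the scores (5) with $k=32d$ and $r=k-1$. Each $\mathcal P_\sigma$ is single-peaked and single-crossing, with $2k=64d$ alternatives and $2k-1$ voters. By (6), there are $N=k^2$ ties. An embedding into $\mathbb R^d$ is described by at most $\nu=4dk$ real variables, and $N=8\nu$.

To each tie $(i,a,b)$ assign the quadratic polynomial $\|E(b)-E(v_i)\|^2-\|E(a)-E(v_i)\|^2$. If every $\mathcal P_\sigma$ were $d$-Euclidean, these polynomials would attain all $2^N=256^\nu$ sign patterns. Warren's bound allows only $(64e)^\nu<256^\nu$. ∎

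## 6 Conclusion and outlook

For single-peaked and single-crossing profiles, each additional dimension accommodates two more voters or two more alternatives. For voters, this rate is optimal. Two questions remain open.

First, for $d\ge2$ we have not decided whether all such profiles with $2d+1$ or $2d+2$ voters are $d$-Euclidean. For $d=1$ they are not [4]. By Theorem 3, all of them have vector representations of dimension $d+1$. A negative answer would therefore have to use more about Euclidean distance than Observation 1 does.

Second, Theorem 4 determines the threshold for the alternatives only up to a constant factor. Its inductive step uses single-peakedness alone. Can the single-crossing property be used to gain more than two alternatives per dimension?
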